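# Ensemble Observability of Bloch–Torrey Equations with Unknown Domain and Unknown Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an ensemble of Bloch equations whose spins diffuse, with known diffusivity and without relaxation, in a bounded connected domain of $\mathbb R^3$ with smooth reflecting boundary. The Larmor frequency and the radio frequency (*rf*) gain of a spin are the values of a continuous static field at its position. The domain, the field and the initial state are all unknown. The only input is the common *rf* control, and the only output is one scalar integral over the domain. We prove that if the field is nonconstant and the output is not identically zero, then the exact input–output map determines the domain and the field up to a rigid motion. It also determines the initial state up to averaging over their common symmetries. No convexity, analyticity, genericity or topological condition is imposed. As a consequence, the bulk signal of a uniformly magnetized population of such domains, with fields in a common compact range, determines the distribution of their congruence classes. Uniqueness fails for domains with edges, and for smooth convex domains in $\mathbb R^9$. The proof turns the operator algebra generated by the controls into an equidistant partition of the domain, and shows that this partition consists of orbits of rigid motions.

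## 1 Introduction and Main result

An ensemble of Bloch equations is a continuum of spins that share one *rf* input and differ in two parameters, the Larmor frequency and the *rf* gain. Its controllability was established in [1, 2], and a structure theory for related ensembles was developed in [3]. Chen [4] asked what a single integrated output reveals when the population itself is unknown. He proved that the initial states and the population density over the parameter space can both be recovered, the former up to a sign for even observation functions.

In an experiment, the two parameters are the values of a field at the position of a spin. If the spins are at rest, their positions leave no other trace in the output. We show that diffusion changes this completely: the same input and the same scalar output then determine the three-dimensional shape of the sample and the field inside it.

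Recovering geometry from the signal of diffusing spins is a central theme of magnetic resonance in porous media; see [5]. Laun, Kuder, Semmler and Stieltjes [6] showed that the shape of a closed pore can be recovered, and further methods are given in [7, 8]. These methods switch known field gradients in all spatial directions, and so sample a spatial Fourier transform. Diffusion in a static internal field has been used to estimate pore sizes [9]. Kaltenbacher [10] proved uniqueness results for coefficients of the Bloch–Torrey equation. In the present paper there is one static field, which can be neither switched nor chosen and is not known. We know of no published uniqueness theorem for the shape in this setting.

Two mathematical problems are close to ours. The first is Kac's question whether the spectrum determines a domain, which has a negative answer [11, 12]. Arendt and Kennedy [13] obtain congruence from an operator that intertwines the Laplacians and, among other conditions, preserves disjointness of supports. Our data concern only the Laplacian and multiplication by one field. The second is scenery reconstruction, in which a function is recovered from its values along a random path. It has been treated on a known cycle [14] and on a known torus [15]. Theorem 1.2 below reconstructs the scenery together with the unknown domain.

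### 1.1 System model: Bloch equations with diffusion

A **sample** is a pair $(\Omega,\sigma)$. Here $\Omega\subset\mathbb R^3$ is a bounded connected open set with $C^\infty$ boundary, and the **field**
$$\sigma=(\sigma_1,\sigma_2):\overline\Omega\to\mathbb R\times(0,\infty)$$
is continuous. The position $x(t)$ of a spin is a reflected Brownian motion in $\overline\Omega$ with generator $\Delta$. Its state $\xi(t)\in S^2$ obeys
$$\dot\xi=\sigma_1(x(t))f_0(\xi)+\sigma_2(x(t))\big(u_1(t)f_1(\xi)+u_2(t)f_2(\xi)\big),$$
where $f_0=\xi_2\partial_1-\xi_1\partial_2$, $f_1=\xi_3\partial_1-\xi_1\partial_3$ and $f_2=\xi_3\partial_2-\xi_2\partial_3$.

Fix $n\ge1$. Let $V$ be the space of real harmonic homogeneous polynomials of degree $n$ in $\xi$, with the inner product of $L^2(S^2)$. As in [4], the observation function is a known nonzero $\phi\in V$. Put $R_i:=-f_i|_V$, and define $m(t,x)\in V$ by letting $\langle m(t,x),p\rangle$ be the spatial density of $p(\xi(t))$. Then
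$$
\begin{cases}
\partial_tm=\Delta m+\sigma_1R_0m+\sigma_2(u_1R_1+u_2R_2)m,\qquad \partial_\nu m|_{\partial\Omega}=0,\\[2pt]
y(t)=\displaystyle\int_\Omega\langle m(t,x),\phi\rangle\,dx .
\end{cases}\tag{1}
$$
For $n=1$ this is the Bloch–Torrey equation [16] without relaxation.

We allow any initial state $m_0\in L^2(\Omega;V)$. A population with initial density $\rho(x)\geq 0$ and initial spin states $\xi_0(x)$ corresponds to $m_0=\rho\,e(\xi_0)$, where $e(\xi)\in V$ is defined by $\langle e(\xi),p\rangle=p(\xi)$.

### 1.2 Problem formulation: Observability of the sample

**Definition 1.** Two triples $(\Omega,\sigma,m_0)$ and $(\Omega',\sigma',m_0')$ are **output equivalent** if they give the same output for every piecewise constant control.

The output at the end of a piecewise constant control is real-analytic in the control values and the positive durations. It is therefore enough to test controls of any prescribed small amplitude on any prescribed time interval.

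Rigid motions will include reflections, and they act on positions only. A **symmetry** of $(\Omega,\sigma)$ is a rigid motion $g$ with $g\Omega=\Omega$ and $\sigma\circ g=\sigma$. The symmetries form a compact group. Let $P$ be the operator that averages over this group. It commutes with the evolution (1) and preserves integrals, so $m_0$ and $Pm_0$ give the same output. Moving a triple rigidly does not change its output either. The problem is whether there are other ambiguities.

### 1.3 Main result

**Theorem 1.1.** *Let $(\Omega,\sigma)$ be a sample with nonconstant $\sigma$, and let $m_0\in L^2(\Omega;V)$.*

1. *The output vanishes for every control if and only if $Pm_0=0$.*
2. *Suppose that $Pm_0\ne0$. A triple $(\Omega',\sigma',m_0')$ is output equivalent to $(\Omega,\sigma,m_0)$ if and only if there is a rigid motion $g$ such that*
$$g\Omega=\Omega',\qquad \sigma'\circ g=\sigma,\qquad P(m_0'\circ g)=Pm_0 .$$

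If the sample has no nontrivial symmetry, then $m_0$ itself is determined. Since $|e(\xi)|$ is constant, this gives $\rho$. By [4], it also gives $\xi_0(x)$ almost everywhere on $\{\rho>0\}$, up to sign when $n$ is even.

The next result concerns an unknown population of samples, such as the closed pores of a porous medium. Fix a compact set $\Sigma\subset\mathbb R\times(0,\infty)$. Let $\mathcal S$ be the set of samples whose field is nonconstant and takes values in $\Sigma$. We topologize $\mathcal S$ by smooth convergence of domains and uniform convergence of fields. Two samples are **congruent** if a rigid motion carries one domain and its field to the other.

**Theorem 1.2.**

1. *Let $x(t)$ be stationary reflected Brownian motion in a sample from $\mathcal S$. The law of the process $\sigma(x(t))$, $t\ge 0$, determines the sample up to congruence. So does almost every single path of this process.*
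2. *Let $\mu$ be a finite Borel measure on $\mathcal S$. Start every sample from $m_0=v/|\Omega|$, where $v\in V$ is known and nonzero. Then the total output $\int y\,d\mu$, known for all controls, determines $\mu$ on all congruence-invariant Borel sets.*

**Remark 1.** The following examples show the role of the hypotheses.

- If $\sigma$ is constant, the output depends only on $\sigma$ and $\int m_0$.
- If $\Omega=(0,1)\times\Omega_1$ is a prism, $\sigma=(x_1,1)$ and $m_0=v/|\Omega|$, the output does not depend on the cross-section $\Omega_1$. So edges cannot be allowed.
- The analogue of Theorem 1.1 is false in $\mathbb R^9$, even for smooth convex domains and a linear field (Appendix B).
- An unknown diffusivity could be traded against a dilation of the sample.

*Organization of the paper.* Section 2 fixes notation and states the outside results that we use. Section 3 associates with the input–output map an operator algebra and an equidistant partition. Section 4 classifies this partition and proves both theorems. Section 5 concludes.

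## 2 Definitions and Notations

### 2.1 Geometry

Let $X$ be either $\overline\Omega$ or the disjoint union $\overline\Omega\sqcup\overline{\Omega'}$, with each component placed in its own copy of $\mathbb R^3$. We write $X^\circ$ for its interior and $\sigma$ for the field on all of $X$. Let $d$ be the intrinsic distance, which is infinite between different components. Put $d_K:=d(\cdot,K)$.

Let $\nu$ be the inner unit normal. Fix $\varepsilon_0>0$ such that $(r,p)\mapsto p+r\nu(p)$ embeds $[0,2\varepsilon_0]\times\partial X$ in $X$, with $d_{\partial X}=r$. In these coordinates the volume density is
$$J=1-rH+O(r^2),$$
where $H$ is the sum of the principal curvatures. We extend functions on $\partial X$ to be constant along the normals. For $E\subset\partial X$, set $E^r:=\{p+r\nu(p):p\in E\}$. The **outer boundary** of $\Omega$ is the boundary of the unbounded component of its complement.

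We use Alexandrov's theorem [17]: a closed connected embedded surface in $\mathbb R^3$ with constant mean curvature is a round sphere.

### 2.2 Operators

Function spaces are complexified. Let $A=-\Delta$ be the Neumann Laplacian on $L^2(X)$. Then
$$\operatorname{Dom}A=\{\psi\in H^2(X):\partial_\nu\psi=0\}\subset C(X),\qquad \operatorname{Dom}A^\infty\subset C^\infty(X).$$
The eigenfunctions of $A$ are real-analytic in $X^\circ$.

Finite propagation speed and the Holmgren–John uniqueness theorem give the following standard fact; see [18].

**(W)** *If $O\subset X$ is relatively open and $t>0$, then the functions $\cos(s\sqrt A)\psi$, with $|s|<t$ and $\psi\in L^2(O)$, span a dense subspace of $L^2(\{d_O<t\})$.*

The **observation algebra** $\mathcal M$ is the von Neumann algebra generated by the operators $e^{-tA}$ and by multiplication by $\sigma_1$ and $\sigma_2$. An **intertwiner** is a unitary operator commuting with $\mathcal M$. By the bicommutant theorem, a bounded operator lies in $\mathcal M$ if and only if it commutes with every intertwiner. Intertwiners preserve $\operatorname{Dom}A^k$ for every $k$.

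### 2.3 Partitions

Let $\mathcal C:=\mathcal M\cap C(X)$, where functions act by multiplication. Write $x\sim x'$ if $h(x)=h(x')$ for all $h\in\mathcal C$. The equivalence classes will simply be called **classes**. A set is **saturated** if it is a union of classes. A **class function** is a function on a saturated set that is constant on classes. By the Stone–Weierstrass theorem, $\mathcal C$ consists of all continuous class functions on $X$.

A partition into closed classes is **equidistant** if it has the following property.

**(E)** *If $x\sim x'$, then for every $z$ there is $z'\sim z$ with $d(x',z')\le d(x,z)$.*

We use the theorem of Kapovitch and Lytchak [19, Theorem 1.1], which is local and applies to local submetries, together with Federer's description of sets of positive reach [20, Theorem 4.8].

**(R)** *A class $F$ of an equidistant partition of a Riemannian manifold has positive reach near each of its points that is interior to the manifold. At such a point the tangent cone of $F$ is convex, and the normal cone is its dual. For a locally uniform $\varepsilon>0$, every geodesic leaving $F$ in a normal direction realizes the distance to $F$ up to length $\varepsilon$, and nearest points are unique within that distance.*

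The **ascending slope** of a real function $h$ is
$$\operatorname{sl}h(x):=\limsup_{\eta\downarrow0}\ \eta^{-1}\sup_{d(x,z)\le\eta}\big(h(z)-h(x)\big).$$
For smooth $h$ it equals $|\nabla h|$ at interior points. At a boundary point where $\partial_\nu h\le0$, it equals the length of the tangential part of $\nabla h$.

## 3 The observation algebra

The main result of this section is the following.

**Proposition 3.1.**

1. *Let $m_0\in L^2(X;V)$. The output $\int_X\langle m,\phi\rangle$ vanishes for all controls if and only if $\int_XTm_0=0$ for all $T\in\mathcal M$.*
2. *If $O$ is relatively open and $1_O\in\mathcal M$, then $\overline O$ is saturated. Moreover, the partition into classes is equidistant.*

Applied to the initial state $(m_0,-m_0')$ on $\overline\Omega\sqcup\overline{\Omega'}$, item 1 characterizes output equivalence.

### 3.1 Removing the spin variable

The use of the Casimir element in this proof is due to Chen [4].

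*Proof of item 1.* Let $\mathcal R$ be the weakly closed linear span of the identity and the propagators of (1) on $L^2(X)\otimes V$. It is an algebra contained in $\mathcal M\otimes\operatorname{End}V$. It suffices to show that the two are equal.

Apply the control $u_i=\theta/t$ for time $t$ and let $t\downarrow0$. By the Dyson series, the propagator tends strongly to $\exp(\theta\sigma_2R_i)$. Differentiating in $\theta$ shows that $a:=\sigma_2R_1$ and $b:=\sigma_2R_2$ belong to $\mathcal R$. The quartic form of the Casimir element in [4] gives
$$3(abab+baba)-2(ab^2a+ba^2b)-(a^2b^2+b^2a^2)=-n(n+1)\sigma_2^4 .$$
Since $\sigma_2>0$, polynomial approximation gives $\sigma_2^{\pm1}\in\mathcal R$. Hence $R_1,R_2\in\mathcal R$. These act irreducibly on the complexification of $V$, so $I\otimes\operatorname{End}V\subset\mathcal R$ by Burnside's theorem.

The matrix $R_0$ has $0$ and $\mathrm i$ among its eigenvalues. Compressing the uncontrolled propagator with matrix units, we find that $e^{-tA}\otimes I$ and $e^{t(-A+\mathrm i\sigma_1)}\otimes I$ lie in $\mathcal R$. Finally,
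$$t^{-1}\big(e^{t(-A+\mathrm i\sigma_1)}-e^{-tA}\big)\to\mathrm i\sigma_1$$
strongly as $t\downarrow 0$. So $\mathcal R$ contains the self-adjoint generators of $\mathcal M\otimes I$. ∎

### 3.2 Distance functions

Obtaining distance functions from waves is the basic device of Belishev's boundary control method [18, 21].

*Proof of item 2.* If $1_O\in\mathcal M$, every intertwiner preserves $L^2(O)$. By (W), it also preserves $L^2(\{d_O<t\})$. Therefore
$$\min(d_O,c)=\int_0^c\big(1-1_{\{d_O<t\}}\big)\,dt\in\mathcal C\qquad(c>0).$$
The zero set $\overline O$ of this function is saturated.

Let $F$ be a class. Since $\mathcal C$ is separable, $F$ is the zero set of some nonnegative $h\in\mathcal C$. Apply the preceding formula to $O=\{h<\eta\}$ and let $\eta\downarrow0$. It follows that $d_F$ is a class function, which is (E). ∎

We will use the following consequences of (E) without further comment.

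- If $K$ is saturated, then $d_K$ is a class function and $\overline K$ is saturated.
- The ascending slope of a class function is a class function.
- By polarization, $\langle\nabla h_1,\nabla h_2\rangle$ is a class function whenever $h_1,h_2$ are smooth real class functions on an open saturated subset of $X^\circ$.
- Either every class meets every component of $X$, in which case we call $X$ **linked**, or $X$ has two components and $1_{\overline\Omega}\in\mathcal C$.

### 3.3 Intertwiners on product regions

Let $N\subset X^\circ$ be open and saturated. Suppose that $N\cong B\times Y$, where $B$ is a Euclidean ball and $Y$ is a closed manifold, possibly disconnected or finite. Suppose also that the coordinates $\tau$ of $B$ are class functions, and that the metric has the form $|d\tau|^2+g_\tau$.

Let $J$ be the volume density relative to $d\tau$ and a fixed smooth measure on $Y$. Put $\hat\psi(\tau):=(J^{1/2}\psi)(\tau,\cdot)$. In these variables $\Delta$ becomes $\Delta_\tau+L(\tau)$, where $L(\tau)$ is a differential operator on $Y$.

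**Lemma 1.** *For each intertwiner $U$ there is a unitary operator $\hat U$ on $L^2(Y)$ such that*
$$\widehat{U\psi}(\tau)=\hat U\hat\psi(\tau).\tag{2}$$
*It preserves $C^\infty(Y)$ and commutes there with every $L(\tau)$. It also commutes with $h(\tau,\cdot)$ for every $h\in\mathcal C$. Conversely, if $h\in C(Y)$ commutes with all $\hat U$, then $\chi(\tau)h\in\mathcal C$ for every $\chi\in C_c(B)$.*

*Proof.* The operator $U$ commutes with cutoffs $\chi(\tau)$ and preserves $\operatorname{Dom}A^\infty$. Hence it preserves $C_c^\infty(N)$. On that space it commutes with $\Delta$ and $\tau_i$. It therefore commutes with $\frac12[\Delta,\tau_i]$, which is $\partial/\partial\tau_i$ in the new variables.

For $a\in C^\infty(Y)$, it follows that $U(\chi\otimes a)$ is independent of $\tau$ on every ball where $\chi=1$. Call its value $\hat Ua$. Commutation with cutoffs gives $U(\chi\otimes a)=\chi\otimes\hat Ua$ for all $\chi$, which proves (2). The remaining statements follow from (2) and the bicommutant theorem. ∎

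## 4 Analysis and Proof of Theorem 1.1

In Sections 4.1–4.3 we assume that $X$ is linked and $\sigma$ is nonconstant. We first show that the algebra detects the outer boundary. We then classify the partition on a small open set near that boundary. Finally, we continue this local description to all of $X$.

### 4.1 Detection of the boundary

Let $S_0$ be the union of all saturated, relatively open subsets of $\partial X$. Let $S$ be the saturation of the outer boundary of $\Omega$.

**Proposition 4.1.** *The sets $S\subset S_0$ are unions of components of $\partial X$. Every class in $S$ meets every component of $S$. The function $H$ is a class function on the saturated collar $N_S:=\{0<d_S<\varepsilon_0\}$.*

The difficulty is that a reflecting wall resembles an interior surface across which the partition is mirror symmetric. We will distinguish the two by the mean curvature.

**Lemma 2.** *There are a closed saturated set $K$ and a point $p$ of the outer boundary of $\Omega$ such that $H(p)\neq0$ and $K=\partial X$ near $p$.*

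*Proof.* The strictly convex points of the outer boundary form a nonempty open set. If all their classes lie in $\partial X$, let $K$ be the saturation of a closed disc of such points.

Otherwise, the class $F$ of some strictly convex point $p$ contains a point $p'\in X^\circ$. Take $\varepsilon$ small. By (E), every $x$ with $0<d_F(x)<\varepsilon$ is equivalent to a point on a normal segment to $F$ at $p'$. By (R), this segment realizes the distance to $F$ up to length $\varepsilon$. Applying (E) again, we find $z$ with
$$d_F(z)=\varepsilon,\qquad d(x,z)=\varepsilon-d_F(x).$$
So $x$ is an inner point of a shortest path. No strictly convex boundary point has this property. Hence $F$ contains a neighborhood of $p$ in $\partial X$.

Since $F\ne X$, the function $d_F$ takes the value $\varepsilon$. By (E), for every $q\in\partial X$ near $p$ there is $z$ with $d(q,z)=d_F(z)=\varepsilon$. For small $\varepsilon$ this forces $z=q+\varepsilon\nu(q)$. Thus the normal segments near $p$ meet $F$ only at their feet, and we take $K=F$. ∎

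**Lemma 3.** *Let $K$ be nonempty, closed and saturated, and let $0<\varepsilon\le\varepsilon_0$. Let $E$ be the interior in $\partial X$ of*
$$\{p\in\partial X: H(p)\ne0,\ \ d_K(p+r\nu(p))=r\text{ for }0\le r\le\varepsilon\}.$$
*Put $O:=\bigcup_{0<r<\varepsilon}E^r$. Then $1_O$ and $H1_O$ belong to $\mathcal M$.*

*Proof.* Write $f=d_K$ and $N=\{0<f<\varepsilon\}$. Fix an intertwiner $U$. For $a\in C_c^\infty(E)$, set
$$v_a:=J^{-1/2}a\,1_O,\qquad w_a:=Uv_a .$$
We will show that $w_a$ is carried by $O$ and that $w_{Ha}=Hw_a$.

*Step 1: $w_a$ is carried by straight rays.* For $\chi\in C_c^\infty(0,\varepsilon)$ we have $\chi(f)v_a\in C_c^\infty(X^\circ)$. Hence $\chi(f)w_a\in\operatorname{Dom}A^\infty$. So both $w_a$ and $fw_a$ are smooth on $N$ and satisfy the Neumann condition on $N\cap\partial X$. Taking their quotient, we see that $f$ is smooth on $\{w_a\ne0\}$ and that $\nabla f$ is tangent to $\partial X$ there.

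For $\psi=\chi(f)v_a$ we have $\Delta(f\psi)-f\Delta\psi=2\chi'(f)v_a$. Applying $U$ gives the transport equation
$$2\nabla f\cdot\nabla w_a+(\Delta f)w_a=0\qquad\text{on }\{w_a\ne0\}.\tag{3}$$
Since $|\nabla f|=1$, an interior gradient line $\ell(r)$, parametrized by $r=f$, is straight. Along it $\Delta f=J_\ell'/J_\ell$, where
$$J_\ell(r)=\det\big(I+(r-r_0)\nabla^2f(\ell(r_0))\big)$$
is a polynomial. By (3), $w_a=c_aJ_\ell^{-1/2}$ along $\ell$ for a constant $c_a$.

Thus $w_a$ cannot tend to zero along $\ell$. The line cannot reach $\partial X$ within $N$, by the tangency of $\nabla f$. Consequently, every interior point of $\{w_a\ne0\}$ lies on a ray $\ell:(0,\varepsilon)\to X^\circ$ on which $w_a\ne0$ and $f(\ell(r))=r$.

*Step 2: the rays start on smooth surfaces.* Now let $\chi$ equal $1$ near $0$ and vanish near $\varepsilon$. The function
$$\psi_a:=\chi(f)\big(v_a-\tfrac12fv_{Ha}\big)$$
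extends smoothly to $X$. It satisfies the Neumann condition, because $J^{-1/2}=1+\frac12rH+O(r^2)$. Therefore
$$U\psi_a=\chi(f)\big(w_a-\tfrac12fw_{Ha}\big)\in\operatorname{Dom}A\subset C(X).\tag{4}$$
On a ray with $c_a\ne0$, this function equals $J_\ell^{-1/2}(c_a-\frac12rc_{Ha})$ for small $r$. Since it is bounded, $J_\ell(0)\ne0$. Hence the nearby rays are the normals of a smooth piece of surface $M\subset K$.

*Step 3: these surfaces are not interior.* Let $b\in C_c^\infty(E)$. Suppose that $w_b\neq0$ on a ray whose starting point $x_0\in M$ lies in $X^\circ$.

The continuous function $U\psi_b$ is nonzero at $x_0$ and vanishes almost everywhere on $K$. So $K$ is nowhere dense near $x_0$. By (4) and Step 1, every point outside $K$ near $x_0$ lies on a ray of length $\varepsilon$. For a fixed small $\varepsilon_1$, each such point therefore lies in an open ball of radius $\varepsilon_1$ that misses $K$.

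Let these points approach an arbitrary point of $M$ near $x_0$ from the side opposite to the original rays. In the limit we obtain a ball on that side which is tangent to $M$ and misses $K$. Thus $f=|t|$ near $x_0$, where $t$ is the signed distance to $M$.

Let $J_M$ be the smooth volume density in normal coordinates about $M$. By (3), on the two sides of $M$ we have $w_a=J_M^{-1/2}c_a^\pm$, with smooth functions $c_a^\pm$ on $M$. By (4), the function
$$J_M^{1/2}U\psi_a=c_a^\pm-\tfrac12|t|\,c_{Ha}^\pm$$
belongs to $H^2$ near $x_0$. Its values and normal derivatives must match across $M$, so
$$c_a^+=c_a^-,\qquad c_{Ha}^+=-c_{Ha}^-\qquad\text{for all }a\in C_c^\infty(E).$$
Taking $a=b$ and $a=b/H$ gives $c_b^\pm=0$, a contradiction.

*Step 4: conclusion.* Every surface $M$ from Step 2 is thus an open piece of $\partial X$, and its rays are inner normals. The Neumann condition in (4) reads $c_{Ha}=Hc_a$ there. With $a=b/H$, this shows that $H\ne0$ wherever $c_b\ne0$. So the rays carrying $w_b$ start in $E$, and $w_{Ha}=Hw_a$.

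The functions $\chi(f)v_a$ span a dense subspace of $L^2(O)$. Hence every intertwiner preserves $L^2(O)$ and commutes there with $H$. ∎

**Lemma 4.** *Let $0<\varepsilon\le\varepsilon_0$.*

1. *If $C\subset\partial X$ is closed and both $C$ and $C^\varepsilon$ are saturated, then $C\subset S_0$.*
2. *If $\Gamma\subset\partial X$ is relatively open and saturated, then $\Gamma^\varepsilon$ is saturated.*

*Proof.* (1) Let $f=d_{C^\varepsilon}$. For $p\in C$, the only nearest point of $C^\varepsilon$ is $p+\varepsilon\nu(p)$. By compactness, near $C$ the function $f$ is the Euclidean distance to $C^\varepsilon$, and all directions to nearest points are uniformly close to $\nu$.

At an interior point near $C$, motion in the direction $-\nu$ shows that $\operatorname{sl}f>\frac12$. At a boundary point near $C$ with nearest point $z$, the bound $f\le|\cdot-z|$ shows that $\operatorname{sl}f<\frac12$. So for small $\eta$ the set
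$$\partial X\cap\{d_C<\eta\}=\{d_C<\eta,\ \operatorname{sl}f<\tfrac12\}$$
is saturated.

(2) Let $z'\sim p+\varepsilon\nu(p)$ with $p\in\Gamma$. Then $d_\Gamma(z')=\varepsilon$, and this distance is attained at some $p'\sim p$. Near $p'$ we have $d_\Gamma=d_{\partial X}$. So a shortest path from $p'$ to $z'$ starts along the normal. It stays straight while it is in $X^\circ$, which gives $z'=p'+\varepsilon\nu(p')$. ∎

*Proof of Proposition 4.1.* By Lemma 4(2), the closures of $S_0$ and $S_0^{\varepsilon}$ are saturated. By Lemma 4(1), $S_0$ is then closed. Being also open in $\partial X$, it is a union of components.

Apply Lemma 3 to the set $K$ of Lemma 2, with $\varepsilon$ so small that $p\in E$. By Proposition 3.1, $\overline O$ is saturated. Intersecting it with level sets of $d_K$ shows that $\overline E$ and $\overline E^{\,\varepsilon}$ are saturated. So $p\in S_0$, and hence $S\subset S_0$.

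The saturation of a component of $S_0$ is closed, and by (E) it is open in $S_0$. This gives the assertions about $S$. Finally, Lemma 3 with $K=S$ and $\varepsilon=\varepsilon_0$ shows that $\chi(d_S)H\in\mathcal C$ for all $\chi\in C_c(0,\varepsilon_0)$. ∎

### 4.2 Existence of a symmetric patch

Let $G$ be the trivial group, the group $SO(2)$ of rotations about an axis, or $SO(3)$. In the last two cases, call the axis or the origin the **singular set**, and let $\varrho$ be the distance to it. The complement of the singular set is a product $Q\times Y_0$ as follows.

| $G$ | $Q$ | $Y_0$ | $L(\tau)$ |
|---|---|---|---|
| trivial | $\mathbb R^3$ | a point | $0$ |
| $SO(2)$ | a half-plane | $S^1$ | $\varrho^{-2}(\partial_\theta^2+\frac14)$ |
| $SO(3)$ | a half-line | $S^2$ | $\varrho^{-2}\Delta_{S^2}$ |

Let $g_1,\dots,g_l$ be rigid motions, each taking values in one of the copies of $\mathbb R^3$ that contain $X$. We write
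$$[x]:=\bigcup_{j=1}^l g_j(Gx).$$

**Definition 2.** A **symmetric patch** consists of such $G$ and $g_j$, and a ball $B\subset Q$, with two properties. The sets $g_j(B\times Y_0)$ are disjoint subsets of $X^\circ$. For every $x\in B\times Y_0$, the set $[x]$ is a class.

**Proposition 4.2.** *There is a symmetric patch contained in $N_S$.*

Consider all smooth real class functions defined on open saturated subsets of $N_S$. The **rank** is the largest number of them whose gradients are independent at one point. It is at least one, because $d_S$ is such a function. The main case is the following.

**Lemma 5.** *If the rank is two, then $N_S$ contains a symmetric patch with $G=SO(2)$.*

*Proof.* Let $f=(f_1,f_2)$ be smooth class functions with independent gradients at one point. Their Gram matrix is a class function, so the gradients are independent on the whole class $F$ of that point.

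*Step 1: the classes are closed curves.* Near $F$, the level set $C$ of $f$ containing $F$ is a smooth curve. Suppose that $F$ is not open in $C$. Then some class $F'\subset C$ lies at an arbitrarily small distance $\eta>0$ from $F$.

Each point of $F'$ is joined to a nearest point of $F$ by a short arc of $C$. This arc has length at least $\eta$, and $d_F<\eta$ in its interior. So each point of $F'$ borders an arc of length at least $\eta$ that is free of $F'$. Hence $F'$ is finite. But then $d_{F'}^2$ is smooth near $F'$ and nonconstant along $C$, which gives rank three.

Thus $F$ is a finite union of smooth closed curves. The same holds for nearby classes, and by (E) each of them passes near every component of $F$. So near $F$ the classes are exactly the level sets of $f$, and $f$ is a Riemannian submersion onto a surface.

*Step 2: the curves do not twist.* The dichotomy in this step is that of Gromoll and Grove [22]. Let $\tau=(\tau_1,\tau_2)$ be geodesic normal coordinates on the base, centered at $f(F)$. Parametrize each component of $F$ by arclength as $\gamma(s)$. Put $e_0=\gamma'$ and $e_i=\nabla\tau_i$. Then
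$$e_0'=k_1e_1+k_2e_2,\qquad e_1'=-k_1e_0+\omega e_2,\qquad e_2'=-k_2e_0-\omega e_1$$
for smooth functions $k=(k_1,k_2)$ and $\omega$ on $F$.

Horizontal lines project to geodesics, so the point $\gamma+\tau_1e_1+\tau_2e_2$ has coordinates $\tau$. It follows that
$$|\nabla\tau_1|^2=1+\frac{\omega^2\tau_2^2}{(1-k\cdot\tau)^2}.$$
This must be independent of $s$. If $\omega\not\equiv0$, then $\omega$ and $k$ are constant on each component, with $\omega\ne0$. In that case $\omega e_0-k_2e_1+k_1e_2$ is a constant vector whose inner product with $\gamma'$ is $\omega$. This is impossible for a closed curve.

So $\omega\equiv0$, and the metric is $|d\tau|^2+(1-k\cdot\tau)^2ds^2$.

*Step 3: the curves are congruent circles.* Lemma 1 applies with $Y=F$. Since each $\{\tau\}\times Y$ is a class, every continuous function on $Y$ that commutes with all $\hat U$ is constant. With $w=(1-k\cdot\tau)^{-1}$, a direct computation gives
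$$L(\tau)=\partial_sw^2\partial_s+\tfrac12ww''+\tfrac14(w')^2+\tfrac14|k|^2w^2 .$$

Fix $i\in\{1,2\}$, put $\kappa=k_i$, and set the other coordinate of $\tau$ to zero. The coefficient of $\tau_i^j$ in $L(\tau)$ is $(j+1)L_p$ with $p(\kappa)=\kappa^j$, where
$$L_p:=\partial_sp(\kappa)\partial_s+\tfrac14|k|^2p(\kappa)+\tfrac14\kappa''\,\dot p(\kappa)+\tfrac5{24}(\kappa')^2\,\ddot p(\kappa).$$
Here dots denote derivatives of $p$. So $\hat U$ commutes with $L_p$ for all polynomials $p$, and by approximation for all smooth $p$.

For $p(\kappa)=e^{\mathrm i\lambda\kappa}$ and $a\in C^\infty(Y)$ we have
$$\lim_{\lambda\to\infty}\lambda^{-2}\|L_pa\|=\tfrac5{24}\|(\kappa')^2a\| .$$
Therefore $\|(\kappa')^2\hat Ua\|=\|(\kappa')^2a\|$, so $\hat U$ commutes with $(\kappa')^4$. This function is then constant. It vanishes at a maximum of $\kappa$, so $\kappa'=0$.

Thus $k$ is constant on each component of $F$, and each component is a circle of radius $1/|k|$. With $\theta=|k|s$ we now have
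$$L(\tau)=(1-k\cdot\tau)^{-2}L(0),\qquad L(0)=|k|^2\big(\partial_\theta^2+\tfrac14\big).$$
Since $L(0)$ is invertible, $\hat U$ commutes with $(1-k\cdot\tau)^{-2}$. So $k$ is the same on all components. The tubes about them are therefore solids of revolution, congruent by maps that preserve $\tau$. They form a symmetric patch. ∎

In rank one we must exclude partitions that are nontrivial but have no additional smooth class functions. This is done by the next lemma, which is proved in Appendix A.

**Lemma 6.** *Let $Y$ be a finite disjoint union of unit two-spheres, with an equidistant partition in which every class meets every sphere. Suppose that the antipodal map sends equivalent points to equivalent points. Then either $Y$ is one class, or some class is a finite disjoint union of points and round circles.*

*Proof of Proposition 4.2.* Lemma 5 treats rank two.

Suppose that the rank is three. Then three smooth class functions are local coordinates at every point of some class $F$. So $F=\{x_1,\dots,x_l\}$ is finite. For $x$ near $x_1$, the class of $x$ has exactly one point $g_jx$ near each $x_j$, and no other points. Property (E), applied in both directions, gives $|g_jx-g_jx'|=|x-x'|$. So the $g_j$ extend to rigid motions, and we have a patch with trivial $G$.

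Suppose that the rank is one. Both $d_S$ and $H$ are smooth class functions on $N_S$, so $H$ is locally constant. By Proposition 4.1 it is constant on $S$. By Alexandrov's theorem, the components of $S$ are round spheres of the same radius, with their collars on the same side.

Apply Lemma 1 to $N_S$, identifying $Y$ with one level set of $d_S$. Every $\hat U$ commutes with the spherical Laplacian. It therefore commutes with the antipodal map, which acts as $(-1)^j$ on spherical harmonics of degree $j$. By the last two statements of Lemma 1, the antipodal map respects equivalence on $Y$. Small intrinsic distances between points of $Y$ are chord lengths. Subdividing arcs, we see that (E) also holds for the spherical distance.

Lemma 6 now applies. Its second alternative gives a class $F$ for which $d_F$ is smooth on $\{0<d_F<\eta\}$, with gradient somewhere independent of $\nabla d_S$. This contradicts rank one. So every level set of $d_S$ in $N_S$ is one class, and we have a patch with $G=SO(3)$. ∎

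### 4.3 Continuation of the patch

Fix a symmetric patch in $N_S$. Let $D$ be the component containing $B\times Y_0$ of the open set
$$\{x\in\mathbb R^3:[x]\subset X^\circ\}.$$
It is $G$-invariant.

**Proposition 4.3.** *Each $g_j$ maps $\overline D$ onto a component of $X$. The classes are exactly the sets $[x]$ with $x\in\overline D$.*

Let $\Xi$ consist of the singular set and all $x$ such that $g_i(Gx)=g_j(Gx)$ for some $i\ne j$. This is a closed $G$-invariant set contained in finitely many planes. Indeed, for trivial $G$, distinct rigid motions agree at most on a plane. For $SO(2)$, equal circles have the same axis. Then $g_i^{-1}g_j$ acts on $Q$ by a nontrivial translation or reflection of the axial coordinate. For $SO(3)$, equal spheres would make two pieces of the patch coincide.

The next proof continues (2) as a transplantation formula, of the kind used to construct isospectral domains [12].

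**Lemma 7.** *For every $x\in\overline D$, the set $[x]$ is a class.*

*Proof.* The nonsingular part of $D$ is $Q_0\times Y_0$, where $Q_0\supset B$ is connected. Put $Y=Y_0\times\{1,\dots,l\}$. For $\tau\in Q_0$, define $\hat\psi(\tau)\in L^2(Y)$ from the pullbacks $\psi\circ g_j$, as in Section 3.3.

By Lemma 1, formula (2) holds on $B$. The operator $\hat U$ preserves the eigenspaces of $L(\tau)$, which are finite-dimensional and independent of $\tau$. If $\psi$ is an eigenfunction of $A$, so is $U\psi$. The components of both sides of (2) in each eigenspace are then real-analytic on $Q_0$. So (2) holds on $Q_0$ for eigenfunctions. By density, it holds almost everywhere on $Q_0$ for all $\psi\in L^2(X)$.

Let $h\in\mathcal C$, and let $h_\tau\in C(Y)$ be its pullback. Since $Uh=hU$, formula (2) gives
$$\hat Uh_\tau\hat\psi(\tau)=h_\tau\hat U\hat\psi(\tau)\qquad(\psi\in C(X),\ \tau\in Q_0).$$
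Away from $\Xi$, the $l$ orbits are distinct and overlap only in sets of measure zero. There the vectors $\hat\psi(\tau)$ are dense in $L^2(Y)$, so $h_\tau$ commutes with all $\hat U$. Lemma 1, applied on the patch, shows that $h_\tau$ is constant. By continuity, $[x]$ lies in one class for every $x\in\overline D$.

Conversely, let $W\subset D$ be open and $G$-invariant, and put $O=\bigcup_jg_j(W)$. By (2), if $\psi$ vanishes on $O$, so does $U\psi$. Hence $1_O\in\mathcal M$, and $\overline O$ is saturated. Shrinking $W$ toward $Gx$ shows that $[x]$ is saturated. ∎

For $x\in\partial D$, the class $[x]$ meets $\partial X$. We must show that it lies in $\partial X$. This needs an argument, since the boundaries of cavities are not yet known to lie in $S_0$.

*Proof of Proposition 4.3.* *Step 1: $[x]\subset S_0$ for $x\in\partial D\setminus\Xi$.* Suppose first that $x$ lies on the boundary of an open ball in $D$, with center $x_0$ and radius $r$. We may shrink this ball while keeping $x$ on its boundary. Since $D$ is $G$-invariant, the distance from $x$ to $Gx_0$ is $r$. Put $f=d_{[x_0]}$.

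If $[x]$ meets $X^\circ$, it does so at a point that lies on only one of the orbits $g_j(Gx)$. For small $r$, near that point $f$ is the distance to a single orbit. So $f=r$ and $\operatorname{sl}f=1$ there, and hence on all of $[x]$. On the other hand, at a point $p\in[x]\cap\partial X$, an image of the ball is tangent to $\partial X$. Thus $p+r\nu(p)\in[x_0]$, which gives $\operatorname{sl}f(p)=0$. This is a contradiction, so $[x]\subset\partial X$.

Points touched by balls in $D$ are dense in $\partial D$. Hence $[x]\subset\partial X$ for all $x\in\partial D\setminus\Xi$. Near $g_jx$, the set $g_j(D)$ is then both open and closed in $X^\circ$, so it coincides with $X^\circ$. The union of these classes $[x]$ is therefore relatively open in $\partial X$. So it lies in $S_0$.

*Step 2: the part of $\partial D$ that corresponds to $S_0$.* Let
$$\partial_0D:=\{x\in\partial D:[x]\subset S_0\}.$$
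This set is closed. If $x'\in\partial D$ is near $\partial_0D$, then $[x']$ meets $\partial X$ in $S_0$, and so lies in $S_0$. Thus $\partial_0D$ is open in $\partial D$. As in Step 1, $g_j(D)=X^\circ$ near $g_j(\partial_0D)$. It follows that $g_j(\partial_0D)$ is a union of components of $\partial X$.

One piece of the patch lies in the collar of the outer boundary of $\Omega$. Choose the numbering and coordinates so that it is the first piece and $g_1$ is the identity. This collar is connected and meets $D$. It contains no point of $\partial D$, because $N_S\subset X^\circ$ is saturated. So it lies in $D$, and the outer boundary belongs to $\partial_0D$.

*Step 3: $\partial_0D=\partial D$.* Adjoin to $D$ the closed complementary regions of $\Omega$ bounded by the components of $\partial_0D$. The result is an open set whose complement $C$ is compact, and
$$\partial C=\partial D\setminus\partial_0D\subset\Xi .$$
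For $x\in\partial C$, some $g_j\gamma x$ with $\gamma\in G$ lies on $\partial X$. Pulling back a small exterior tangent ball, we obtain a closed ball in $C$ that passes through $x$.

In particular, $C$ is the closure of its interior. Its boundary lies in finitely many planes, so $C$ is a finite union of convex polytopes. If $C$ were nonempty, a vertex of its convex hull would lie on no ball contained in $C$. Hence $C=\varnothing$.

Therefore $g_j(\partial D)\subset\partial X$, and $g_j(D)$ is a component of $X^\circ$. Every component occurs, because $X$ is linked. Lemma 7 completes the proof. ∎

### 4.4 Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* Take first $X=\overline\Omega$. Since $\sigma$ is a class function, Proposition 4.3 shows that each class lies in an orbit of the symmetry group. So every continuous invariant function belongs to $\mathcal C$. If the output vanishes, Proposition 3.1 gives $\int hm_0=0$ for all such $h$, and hence $Pm_0=0$. The converse was noted in Section 1.2. This proves item 1.

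Now let the two triples be output equivalent, and take $X=\overline\Omega\sqcup\overline{\Omega'}$. By Proposition 3.1,
$$\int_\Omega Tm_0=\int_{\Omega'}Tm_0'\qquad(T\in\mathcal M).$$
If $X$ were not linked, we could replace $T$ by $1_{\overline\Omega}T$. The output of the first triple would then vanish, contrary to item 1. So $X$ is linked.

By Proposition 4.3, some $g=g_jg_i^{-1}$ maps $\overline\Omega$ onto $\overline{\Omega'}$ and preserves classes. Thus $\sigma'\circ g=\sigma$. The state $m_0-m_0'\circ g$ has zero output, so its average vanishes by item 1. The converse was noted in Section 1.2. ∎

*Proof of Theorem 1.2.* Let $\Lambda(\Omega,\sigma)$ be the law of $\sigma(x(\cdot))$ on $C([0,\infty),\Sigma)$. Its finite-dimensional distributions are given by the numbers
$$\frac1{|\Omega|}\int_\Omega T1,\qquad T=h_0(\sigma)e^{-t_1A}h_1(\sigma)\cdots e^{-t_kA}h_k(\sigma),\quad h_i\in C(\Sigma).\tag{5}$$
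These operators span a weakly dense subalgebra of $\mathcal M$. So two samples with the same law are output equivalent for the initial states $v/|\Omega|$ and $v/|\Omega'|$. By Theorem 1.1 they are congruent. The process is ergodic, so time averages along almost every path recover its law. This proves item 1.

For $Z\in\operatorname{End}V$, Section 3.1 obtains $T\otimes Z$ from linear combinations of propagators by iterated bounded strong limits. The formulas and bounds can be chosen uniformly over $\mathcal S$. By dominated convergence, the total output determines the $\mu$-integrals of (5). It therefore determines the mixture $\int\Lambda\,d\mu$. By uniqueness of the ergodic decomposition, it determines the image measure $\Lambda_*\mu$.

The space $\mathcal S$ is a countable union of continuous images of Polish spaces, as one sees by writing nearby boundaries as normal graphs. The map $\Lambda$ is Borel, since the numbers (5) depend continuously on the sample. Let $\mathcal B$ be a congruence-invariant Borel set. By item 1, the analytic sets $\Lambda(\mathcal B)$ and $\Lambda(\mathcal S\setminus\mathcal B)$ are disjoint. Lusin's separation theorem shows that $\mathcal B$ is the preimage of a Borel set under $\Lambda$. So $\mu(\mathcal B)$ is determined. ∎

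## 5 Conclusions

For spins at rest, an integrated output reveals a distribution over the parameter space. For spins diffusing in a smooth bounded domain of $\mathbb R^3$, it reveals the domain and the field, provided that the field is continuous and nonconstant and the output is nonzero. Three facts account for this.

1. The Casimir element separates the spin variable from the spatial operators.
2. The spatial algebra contains the distance functions of its own classes. It also detects the outer boundary and its mean curvature.
3. In dimension three, the resulting partition is locally given by rigid motions, and analyticity of eigenfunctions makes this description global.

The results concern uniqueness from exact data, and they give no stability estimate. We have not treated relaxation. We also do not know whether the analogue of Theorem 1.1 holds for smooth domains in dimensions four to seven, or whether the shape is always determined in dimension eight.

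## References

[1] J.-S. Li and N. Khaneja, Ensemble control of Bloch equations, *IEEE Trans. Automat. Control* 54 (2009).

[2] K. Beauchard, J.-M. Coron and P. Rouchon, Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations, *Comm. Math. Phys.* 296 (2010).

[3] X. Chen, Structure theory for ensemble controllability, observability, and duality, arXiv:1804.10882.

[4] X. Chen, Ensemble observability of Bloch equations with unknown population density, arXiv:1903.09218.

[5] D. S. Grebenkov, NMR survey of reflected Brownian motion, *Rev. Mod. Phys.* 79 (2007).

[6] F. B. Laun, T. A. Kuder, W. Semmler and B. Stieltjes, Determination of the defining boundary in nuclear magnetic resonance diffusion experiments, *Phys. Rev. Lett.* 107 (2011); arXiv:1009.4589.

[7] T. A. Kuder and F. B. Laun, NMR-based diffusion pore imaging by double wave vector measurements, *Magn. Reson. Med.* 70 (2013).

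[8] E. Özarslan et al., Diffusion within pores fully revealed by magnetic resonance, arXiv:2301.00116.

[9] Y.-Q. Song, S. Ryu and P. N. Sen, Determining multiple length scales in rocks, *Nature* 406 (2000).

[10] B. Kaltenbacher, On uniqueness of coefficient identification in the Bloch-Torrey equation for magnetic resonance imaging, arXiv:2506.13708.

[11] C. Gordon, D. Webb and S. Wolpert, Isospectral plane domains and surfaces via Riemannian orbifolds, *Invent. Math.* 110 (1992).

[12] P. Bérard, Transplantation et isospectralité I, *Math. Ann.* 292 (1992).

[13] W. Arendt and J. B. Kennedy, Disjointness-preserving operators and isospectral Laplacians, arXiv:2002.09207.

[14] H. Matzinger and J. Lember, Reconstruction of periodic sceneries seen along a random walk, *Stochastic Process. Appl.* 116 (2006).

[15] R. Gross, Brownian motion can feel the shape of a drum, *Stochastic Process. Appl.* (2024).

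[16] H. C. Torrey, Bloch equations with diffusion terms, *Phys. Rev.* 104 (1956).

[17] A. D. Alexandrov, A characteristic property of spheres, *Ann. Mat. Pura Appl.* 58 (1962).

[18] A. Katchalov, Y. Kurylev and M. Lassas, *Inverse Boundary Spectral Problems*, Chapman & Hall/CRC, 2001.

[19] V. Kapovitch and A. Lytchak, Structure of submetries, *Geom. Topol.* 26 (2022); arXiv:2007.01325.

[20] H. Federer, Curvature measures, *Trans. Amer. Math. Soc.* 93 (1959).

[21] M. I. Belishev and M. N. Demchenko, Elements of noncommutative geometry in inverse problems on manifolds, *J. Geom. Phys.* 78 (2014).

[22] D. Gromoll and K. Grove, One-dimensional metric foliations in constant curvature spaces, in *Differential Geometry and Complex Analysis*, Springer, 1985.

[23] H. Gerlach and H. von der Mosel, On sphere-filling ropes, *Amer. Math. Monthly* 118 (2011).

[24] M. Radeschi, Clifford algebras and new singular Riemannian foliations in spheres, *Geom. Funct. Anal.* 24 (2014).

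## Appendix A: Proof of Lemma 6

Without the antipodal hypothesis there are nonsmooth equidistant partitions, such as the parallels of a tennis-ball seam. The propagation of half-circles below follows the description of these curves by Gerlach and von der Mosel [23].

We may assume that $Y$ is not one class and that no class is finite. By (E), a class with an interior point would be open and hence equal to $Y$. So every class is nowhere dense.

*Tangent cones.* By (R), the tangent cone of a class $F$ at a point $x$ is convex. It has no interior vector $v$. Otherwise, choose points outside $F$ that approach $x$ in the direction $v$. After rescaling, the normals at their nearest points would give a supporting line of the cone through $v$, which is impossible. So the cone is a line, a ray or a point. In the last two cases we call $x$ a *tip*.

At a tip, the normal cone contains a half-plane. By (R), the corresponding open half-discs of a fixed small radius are disjoint for distinct tips of $F$. So $F$ has finitely many tips. Being infinite, it has a point with exactly two unit normals. Applying (E) at that point gives
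$$\{d_F=\eta\}\text{ consists of at most two classes, for small }\eta>0.\tag{6}$$

*Every sphere contains a tip.* Otherwise, the normal lines of the classes define a line field on that sphere. This field is continuous. Indeed, near a given point choose a class $F'$ not containing it. By (E), every direction to a nearest point of $F'$ is normal to the class of its base point. Limits of such directions are again directions to nearest points. But $S^2$ carries no continuous line field.

*Propagation from a tip.* Let $x$ be a tip, and fix a closed half-circle of unit normals at $x$. For $0\le r\le\pi$, let $A_r$ be the half-circle reached at time $r$ along the corresponding geodesics. We claim that every $A_r$ lies in one class.

The set of such $r$ is closed and contains $0$. Suppose that $A_r$ lies in a class $F$, with $r<\pi$. If $r>0$, the tangent cone of $F$ at an inner point of $A_r$ is the tangent line of $A_r$. So the geodesics are normal to $F$, as they also are when $r=0$. By (R) and continuity, $A_{r+\eta}\subset\{d_F=\eta\}$ for all small $\eta$. Since $A_{r+\eta}$ is connected, (6) shows that it lies in one class. This proves the claim.

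The full circle at distance $r$ from $x$ is the union of $A_r$ and the antipodal image of $A_{\pi-r}$. These two arcs share their endpoints, so the circle lies in one class. Thus every class meets every sphere in a union of coaxial circles, possibly degenerate. Being nowhere dense and of positive reach, it contains only finitely many of them. ∎

## Appendix B: A counterexample in dimension nine

The example uses the quaternionic Hopf map, one of the Clifford quotient maps studied in [24]. Write points of $\mathbb R^9$ as $(x,z)$, with $x=(a,b)\in\mathbb H^2$ and $z\in\mathbb R$. Set
$$q(x)=(q_0,\dots,q_4):=(|a|^2-|b|^2,\ 2a\bar b)\in\mathbb R^5 .$$
Then $q_i(x)=\langle P_ix,x\rangle$, where the $P_i$ are anticommuting symmetric involutions with $P_0P_1\cdots P_4=\pm I$. For small $\varepsilon>0$, define
$$\Phi_\pm(x):=|x|^2\pm\varepsilon\sum_{i=0}^4q_i(x)^{2i+1},\qquad \Omega_\pm:=\{|x|<2,\ \Phi_\pm(x)+z^2/9<1\}.$$
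Both domains are smooth and strictly convex. Give each the field $\sigma=(z,1)$ and the same nonzero constant initial state.

*The outputs agree.* Right multiplication by unit quaternions is a symmetry of both samples, and its invariant functions are the functions of $(q,z)$. We have
$$\langle\nabla q_i,\nabla q_j\rangle=4|q|\delta_{ij},$$
and Lebesgue measure projects to a multiple of $|q|^{-1}dq\,dz$. Both expressions are unchanged by $q\mapsto-q$. This substitution therefore defines a unitary map between the invariant subspaces of $L^2(\Omega_+)$ and $L^2(\Omega_-)$. It preserves the Dirichlet forms, the constants and multiplication by $z$. So the two outputs agree for every control.

*The domains are not congruent.* For each domain, the chord along the $z$-axis is the unique diameter. A congruence would therefore give $g\in O(8)$ with $\Phi_-\circ g=\Phi_+$ on an open set, and hence identically. Comparing homogeneous parts gives $q_i\circ g=-q_i$ for all $i$. Thus $g^{-1}P_ig=-P_i$. Multiplying these five identities changes the sign of $P_0P_1\cdots P_4=\pm I$, which is impossible. ∎
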